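# A Sharp Limit on Graph Structure Learning for Gaussian Connected-Subgraph Scans

Claude

*Autonomous unpublished manuscript*

## Abstract

Event detectors often maximize a likelihood ratio score over the connected subgraphs of a graph, and their power can be improved by learning that graph from data. We determine the worst-case limit of this approach in Gaussian noise. Suppose that an event raises the mean by $\theta$ standard deviations on $k$ connected nodes of an $N$-node graph of degree at most $d$, where $d\ge3$ is fixed, $k\to\infty$ and $k=N^{o(1)}$. The detection threshold for the best choice of scanned graph is then

$$\theta^2=(1+o(1))\,\frac{2\log N\,\log(d-1)}{\log\big(k\min\{k,\log N\}\big)}.$$

Below this threshold, for random paths in a regular graph of logarithmic girth, the scan is powerless on every graph. Above it, a subgraph of the true graph always suffices, and exhaustive search learns a successful graph from slightly more than $N\log N$ unlabeled examples. For $k\approx\log N$, every graph needs $\theta^2$ of order $\log N/\log\log N$, although a scan restricted by size succeeds at constant $\theta$. On the same instances, scanning the true graph is powerless for all $\theta=N^{o(1)}$.

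## 1 Introduction

Disease outbreaks and similar events tend to affect connected parts of a network. A standard detector therefore reports the connected subgraph with the most surprising counts. For unknown networks, Somanchi and Neill (2017) proposed learning a graph from unlabeled past events and passing it to this detector. In their experiments, the learned graph often gave earlier detection than the true graph. Their theory covers signals strong enough for an unconstrained scan to identify the affected nodes exactly.

Thus it is natural to ask how weak an event can become before no graph helps. A learner may add edges, delete edges, or output something unrelated to the true graph. A lower bound must cover all of these choices and every alarm threshold.

We answer this question with a sharp constant, for Gaussian counts, bounded-degree true graphs, and events of growing size $k=N^{o(1)}$. In the worst case, the best graph lets the scan pool the evidence of only

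$$\ell(k)=\frac{\log\big(k\min\{k,\log N\}\big)}{\log(d-1)}\tag{1}$$

of the $k$ affected nodes. The lower bound (§3) holds even for a learner who knows the true graph and the event distribution. The matching upper bound (§4) can be reached without labels. We also show that when event size and strength are both $N^{o(1)}$, a useful graph must have a nearly vanishing *mean normalized score*, the measure of graph quality used by Somanchi and Neill.

### 1.1 Graph-Based Event Detection

Let $V$ be a set of $N$ nodes with standardized counts $x_v$. For nonempty $C\subseteq V$, put

$$Z_C(x)=|C|^{-1/2}\sum_{v\in C}x_v .$$

With equal baselines and variances, the expectation-based Gaussian log-likelihood ratio score is $F(C)=\frac12\max\{Z_C,0\}^2$. The *scan on a graph $H$* raises an alarm when

$$T_H(x)=\max_{C\text{ connected in }H}Z_C(x)$$

exceeds a threshold $t$. GraphScan (Speakman et al., 2015) performs this maximization exactly.

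The scan places no limit on $|C|$, and overlapping connected sets have a connected union. Hence a graph that admits many shapes of small event also admits large sets that score highly on noise alone. Our results quantify this tradeoff.

## 2 Problem Formulation

Fix $d\ge3$, and write $D=d-1$ and $L=\log N$. Limits are taken as $N\to\infty$. We use the following assumptions.

*(A1)* The true graph $G_T$ has maximum degree at most $d$. The affected set $S$ is drawn from some distribution on connected $k$-node sets of $G_T$, where $k\to\infty$ and $\log k=o(L)$.

*(A2)* The counts are $x=z+\theta\mathbf 1_S$, where $\theta\ge0$ and $z\sim N(0,I)$ is independent of $S$. When no event occurs, the counts are $z$.

For the lower bound we specialize to one family of instances.

*(A3)* $G_T$ is $d$-regular with girth at least $c_0L$, for a constant $c_0>0$, and $S$ is the node set of a uniformly random $k$-node path in $G_T$.

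For a suitable $c_0$, such graphs exist for all large even $N$ (Erdős and Sachs, 1963).

The *advantage* of a test is its power minus its false positive rate. A scan is *powerless* if its advantage tends to zero for every sequence of thresholds. Our lower bounds hold for every sequence of graphs, and hence uniformly. By conditioning on the training data, they apply to any graph and threshold learned independently of the test example.

## 3 Theoretical Development

In this section we prove the lower bounds. Fix $\alpha\in(0,1)$, and call $t$ *admissible* for $H$ if $\Pr(T_H(z)\le t)\ge\alpha$. Since single nodes are connected, admissible thresholds satisfy $t\ge\sqrt L$ for large $N$. We assume throughout that $N$ is large.

Write $\partial C$ for the nodes outside $C$ with an $H$-neighbor in $C$, and $B(v,r)$ for the ball of radius $r$ in $H$. Controlling false positives forces $H$ to have quadratic growth:

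**Lemma 1.** *If $t$ is admissible for $H$, then every connected $C$ satisfies $|\partial C|\le6t\sqrt{|C|+|\partial C|}$. Moreover, $|B(v,r)|\le(7tr)^2$ for all $v$ and all $r\ge1$.*

**Lemma 2.** *Let $T$ be the maximum of $Z_C(z)$ over any nonempty family of nonempty sets. For $t\ge1$ and $0<\delta\le t$:*

*a) $\Pr(t-\delta<T\le t)\le5\delta t$.*

*b) $\Pr(T>t-\delta)\le2e^{2\delta t}\Pr(T>t)$.*

Call $C$ a *witness* if $C$ is connected in $H$ and $T_H(z)\le t<Z_C(x)$. Every witness meets $S$. Since $T_H(x)\ge T_H(z)$, the advantage of the scan equals the probability that a witness exists.

**Lemma 3.** *Assume (A2), with $S$ any set of at most $k$ nodes. Let $t$ be admissible for $H$, let $w\ge\max\{k,\theta,L\}$, and put $R=t^2w^8$.*

*a) A witness with more than $R$ nodes exists with probability at most $5w^{-2}$.*

*b) If $t\ge w^{15}$, a witness exists with probability $O(w^{-2})$.*

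**Lemma 4.** *Assume (A1) and (A3). Let $n=kM$, where $M\ge1$ and $\log M=o(L)$. Let $t$ be admissible for $H$, let $r\ge1$, and suppose $t,r=N^{o(1)}$. For fixed $\varepsilon>0$, with probability $1-o(1/M)$, every ball $B(v,r)$ contains at most*

$$(1+\varepsilon)\min\big\{2\log_Dn,\ \log_D\big(n(14tr)^2\big)\big\}$$

*nodes of $S$. Also, $\Pr(v\in S)\le2k/N$ for every $v$.*

Proofs of the lemmas appear in the Appendix. Our main theorem allows the detector to scan $M$ graphs at once. The case $M=1$ is that of a single learned graph.

**Theorem 1.** *Assume (A1)–(A3). Fix $\varepsilon\in(0,1)$, let $\log M=o(L)$, and suppose*

$$\theta^2\le(1-\varepsilon)\,\frac{2\log N}{\ell(kM)} .$$

*Then for any graphs $H_1,\dots,H_M$ on $V$, the scan with statistic $\max_iT_{H_i}$ is powerless.*

*Proof.* Suppose the advantage is at least $\alpha>0$ along a subsequence. Then $t$ is admissible for each $H_i$, and the advantage is at most the sum of the $M$ witness probabilities. It therefore suffices to show that, for any $H$ and admissible $t$, a witness exists with probability $o(1/M)$.

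Put $n=kM$, $\ell=\ell(n)$ and $w=\max\{n,\theta,L\}=N^{o(1)}$. Note that $\log_Dn\le\ell\le2\log_Dn$, so $\ell\to\infty$ and $\ell=o(L)$. Both $w^{-2}$ and any fixed negative power of $N$ are $o(1/M)$. By Lemma 3, we may assume $t<w^{15}$ and consider only witnesses of size at most $R=t^2w^8=N^{o(1)}$.

*Step 1: the gain from the event is small.* By Lemma 4 with $r=R$, we may assume that every connected $C$ with $|C|\le R$ has $|C\cap S|\le3\ell$. Since $\theta^2\le2L/\ell$, such a set satisfies

$$Z_C(x)-Z_C(z)=\frac{\theta|C\cap S|}{\sqrt{|C|}}\le\min\Big\{\sqrt{6L},\ \sqrt{18L\ell/|C|}\Big\}.\tag{2}$$

*Step 2: local false positives are rare.* Let $T_v$ be the maximum of $Z_C(z)$ over connected $C\ni v$ with $|C|\le R$, and put $p_v=\Pr(T_v>t)$. The variable $T_v$ depends only on the noise in $B(v,R)$.

By Lemma 1, we can greedily color $V$ with at most $(14tR)^2$ colors so that nodes of equal color are more than $2R$ apart. Within a color class the $T_v$ are independent, so $\alpha\le\prod(1-p_v)\le\exp(-\sum p_v)$. Summing over classes gives

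$$\sum_{v\in V}p_v\le(14tR)^2\log(1/\alpha)=N^{o(1)}.\tag{3}$$

*Step 3: witnesses of intermediate size.* Let $r_0=\ell^2$ if $t^2\le50L$, and $r_0=t^2/1000$ otherwise. Put $\delta=\sqrt{18L\ell/r_0}$. In the first case $\delta t\le30L/\sqrt\ell$, and in the second $\delta t=O(\sqrt{L\ell})$. In both cases $\delta t=o(L)$, and hence $\delta\le t$.

By (2), a witness with $r_0<|C|\le R$ forces $T_v>t-\delta$ for some $v\in S$. Since $S$ is independent of $z$, Lemma 2b and (3) bound the probability of this by

$$\frac{2k}{N}\sum_v2e^{2\delta t}p_v=N^{-1+o(1)}.$$

*Step 4: small witnesses when $t^2>50L$.* If $C$ is connected and $|C|\le t^2/1000$, Lemma 1 gives $|\partial C|\le\max\{|C|,72t^2\}=72t^2$.

To count these sets, keep each node independently with probability $1/1000$. For fixed $v$, the events "$C$ is the component of $v$ among the kept nodes" are disjoint. Each has probability at least

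$$1000^{-t^2/1000}\,0.999^{72t^2}\ge e^{-0.08t^2}.$$

So there are at most $Ne^{0.08t^2}$ such sets in total. By (2), a witness among them has $Z_C(z)>t-\sqrt{6L}\ge t/2$. This occurs with probability at most $Ne^{0.08t^2-t^2/8}\le1/N$.

*Step 5: small witnesses when $t^2\le50L$.* Apply Lemma 4 with $r=\ell^2$ and $\varepsilon/2$. Here

$$\log_D\big(n(14tr)^2\big)\le\log_D(nL)+o(\ell),$$

so we may assume that every ball $B(v,\ell^2)$ contains at most $(1+\varepsilon)\ell$ affected nodes. The mean vector on such a ball then has squared norm

$$a^2\le(1-\varepsilon^2)\,2L=2(1-\gamma)^2L,\qquad\text{where }\gamma=1-\sqrt{1-\varepsilon^2}.$$

Let $A_v$ be the event that some connected $C\ni v$ with $|C|\le\ell^2$ has $Z_C>t$. It depends only on $B(v,\ell^2)$, and its null probability is at most $p_v$. The Gaussian likelihood ratio on this ball has $L^q$ norm $e^{(q-1)a^2/2}$. Hölder's inequality with $q=1/(1-\gamma)$ gives

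$$\Pr(x\in A_v\mid S)\le p_v^\gamma\exp\Big(\frac{\gamma a^2}{2(1-\gamma)}\Big)\le p_v^\gamma N^{\gamma(1-\gamma)}.$$

We sum over $v\in S$ and use (3) and the concavity of $p\mapsto p^\gamma$. The probability of a small witness is at most

$$2k\Big(\frac1N\sum_vp_v\Big)^{\gamma}N^{\gamma(1-\gamma)}=N^{-\gamma^2+o(1)}.$$

This covers all witnesses. ∎

Theorem 1 also covers proximity constraints, under which the scan searches only within a local neighborhood of each node. Suppose each node lies in its own neighborhood and in at most $K=N^{o(1)}$ neighborhoods, each of size at most $K$. The neighborhoods then split into at most $K^2$ classes of pairwise disjoint sets. Each class defines one graph, so the theorem applies with $M=K^2$.

Next we consider two natural targets for a learner: a high normalized score, and the true graph. For an example containing an event, let $F_H$ be the best score of a set connected in $H$, and let $F^*$ be the best unconstrained score. The population mean normalized score is $E[F_H/F^*]$, with $0/0=0$.

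**Theorem 2.** *Assume (A2), with any distribution on affected sets of at most $k$ nodes, and suppose $k,\theta\le N^{o(1)}$. The scan on $H$ is powerless if either of the following holds:*

*a) $E[F_H/F^*]\ge N^{-1+\gamma}$ for a fixed $\gamma>0$.*

*b) $H$ is $d$-regular with girth at least $c_0L$.*

*Proof.* As before, we may assume that $t$ is admissible. By Lemma 3b, it suffices to show that $t\ge N^c$ for a constant $c>0$.

For part a), the set $\{v:z_v>0\}$ and Chebyshev's inequality show that $F^*\ge N/32$ with probability $1-O(1/N)$. Hence $E[F_H]\ge N^\gamma/64$. Since $F_H\le T_H(z)^2+\theta^2k$, we get $E[T_H(z)^2]\ge N^\gamma/128$.

The function $T_H$ is 1-Lipschitz, so $\operatorname{Var}T_H(z)\le1$ by the Gaussian Poincaré inequality. Its mean is nonnegative, and is therefore at least $N^{\gamma/2}/12$. Chebyshev's inequality now gives $t\ge N^{\gamma/2}/12-\alpha^{-1/2}$.

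For part b), a ball of radius $r=\lfloor c_0L/3\rfloor$ has at least $D^r$ nodes. Lemma 1 gives $t\ge D^{r/2}/(7r)\ge N^c$. ∎

## 4 Learning Graph Structure

We now show that Theorem 1 is sharp for $M=1$. We first construct a good graph from $G_T$, and then show that unlabeled examples can replace knowledge of $G_T$.

### 4.1 Constructing a Graph That Attains the Bound

We cut $G_T$ into small random clusters, each a thickened bundle of random walks. The thickening handles events that branch, by means of the following lemma.

**Lemma 5.** *Let $m,s\ge1$ be integers. Every tree with more than $s^{m/s+1}e^{m/s}$ nodes contains a path $P$ with at most $m$ nodes such that at least $m$ nodes lie within distance $s$ of $P$.*

**Theorem 3.** *Assume (A1) and (A2), fix $\varepsilon>0$, and suppose $\theta^2\ge(1+\varepsilon)\,2\log N/\ell(k)$. Then $G_T$ has a spanning subgraph $H$, with components of size $o(\log N)$, on which the scan with a suitable threshold has false positive rate tending to $0$ and power tending to $1$.*

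*Proof.* Write $\ell=\ell(k)$ and $\kappa=\min\{k,L\}$, so that $D^\ell=k\kappa$ and $\ell=k^{o(1)}$. Fix $\eta\in(0,1)$ with $(1+\varepsilon)(1-\eta)>(1+\eta)^2$, and set

$$h=\Big\lfloor\frac{(1-\eta)\ell}{2}\Big\rfloor,\qquad m=2h+1,\qquad\Lambda=2\Big\lceil\frac{\kappa^{1-\eta}}{\ell^2}\Big\rceil,\qquad p=\frac1{\Lambda\ell^4}.$$

Let $s$ be the largest integer with $d^{s+1}\le\min\{\ell,\sqrt{L/\ell}\}$. Then $s\to\infty$. Also $\Lambda\le D^h$ for large $N$, because $D^h\ge\kappa^{1-\eta}/D$.

*Construction.* Embed $G_T$ in a finite $d$-regular graph $G'$, by repeatedly taking two copies and joining corresponding nodes of degree below $d$. Independently, each node $c$ of $G'$ becomes active with probability $p$ and launches $\Lambda$ independent uniform non-backtracking walks of $h$ steps. Its *cluster* consists of all nodes within distance $s$ of these walks.

Assign a node to $c$ if it lies in the cluster of $c$ and in no other cluster. Let $H$ keep the edges of $G_T$ whose endpoints are assigned to the same center.

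*False positives.* Each component of $H$ has at most

$$\Lambda(h+1)d^{s+1}\le2\kappa^{1-\eta}+2\sqrt{\ell L}=o(L)$$

nodes. Hence $H$ has $N^{1+o(1)}$ connected sets. By a union bound, the threshold $t=(1+\eta)\sqrt{2L}$ has false positive rate $o(1)$ for every realization of $H$.

*Catching part of the event.* Fix $S$ and a rooted spanning tree of $G_T[S]$. Let $n_0$ be the least integer above $s^{m/s+1}e^{m/s}$. Since $s\to\infty$ and $s\le\ell$, we have $n_0=k^{o(1)}$. Repeatedly cut off a minimal rooted subtree with at least $n_0$ nodes. Each has at most $dn_0$ nodes, so we obtain $k^{1-o(1)}$ disjoint subtrees.

By Lemma 5, the $i$th subtree contains a path $P_i$ with at most $m$ nodes, and a connected $m$-node set $W_i$ within distance $s$ of $P_i$. A middle node $c_i$ splits $P_i$ into two arms of at most $h$ edges each.

Let $E_i$ be the event that $c_i$ is active, one of its first $\Lambda/2$ walks begins with the first arm, and one of its other walks begins with the second arm. On $E_i$, the cluster of $c_i$ contains $W_i$. A walk begins with a given arm with probability at least $1/(2D^h)$. Since $\Lambda\le D^h$, we get $\Pr(E_i)\ge p\,(\Lambda/(8D^h))^2$. Therefore

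$$\sum_i\Pr(E_i)\ge k^{1-o(1)}\frac{\kappa^{1-\eta}}{(k\kappa)^{1-\eta}}=k^{\eta-o(1)}\to\infty.$$

The centers $c_i$ are distinct, so the $E_i$ are independent. Thus one of them occurs with probability $1-o(1)$.

*Avoiding other clusters.* The $j$-step non-backtracking transition matrix of a regular graph is doubly stochastic. So the expected number of clusters containing any given node is at most $p\Lambda(h+1)d^{s+1}\le\ell^{-2}$.

Condition on $i$ being the first index for which $E_i$ occurs. Each center other than $c_i$ is then conditioned on an event of probability at least $1-p\ge1/2$. Hence another cluster meets $W_i$ with conditional probability at most $2m\ell^{-2}=o(1)$.

It follows that, with probability $1-o(1)$ uniformly in $S$, some $m$-node set $W\subseteq S$ is connected in $H$. This set is independent of $z$, so $Z_W(x)\sim N(\theta\sqrt m,1)$. Our choice of $\eta$ gives $\theta\sqrt m-t\to\infty$. Averaging over $S$ and fixing a best realization of $H$ completes the proof. ∎

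### 4.2 Learning from Unlabeled Examples

Fix a false positive rate $\alpha_0\in(0,1)$. For each graph $H$, let $t_H$ be the upper $\alpha_0$-quantile of $T_H(z)$, which depends only on $H$. Given $J$ independent unlabeled examples of events, let $\hat H$ be a graph of maximum degree at most $d$ that raises the most alarms $T_H>t_H$ on them.

**Theorem 4.** *Under the assumptions of Theorem 3, if $J/(N\log N)\to\infty$, then the scan on $\hat H$ with threshold $t_{\hat H}$ has false positive rate $\alpha_0$ and power tending to $1$ in probability.*

*Proof.* There are at most $(N+1)^{dN}$ candidate graphs. By Hoeffding's inequality and a union bound, their empirical alarm rates converge uniformly to their powers. The graph of Theorem 3 is a candidate, and its quantile $t_H$ is eventually at most the threshold used there. Its power therefore tends to $1$, and so does that of $\hat H$. ∎

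This learner searches exhaustively, and we make no claim about its running time.

### 4.3 Comparison of True and Learned Graphs

The limit in Theorem 1 comes from the detector, since the data contain enough information for much weaker signals. The true graph has at most $N(ed)^k$ connected $k$-node sets. This follows from the count in Step 4, using retention probability $1/d$ and $|\partial C|\le(d-1)k$. By a union bound, scanning only these sets succeeds once $\theta^2\ge2(1+\varepsilon)(L/k+\log(ed))$.

Under (A1)–(A3) with $k=\lceil\log N\rceil$, we thus have the following comparison.

| Detector | Signal strength |
|---|---|
| Scan on the true graph | Powerless for every $\theta=N^{o(1)}$ |
| Scan on the best graph | Threshold at $\theta^2\sim\log(d-1)\,\log N/\log\log N$ |
| Scan of the true graph's connected $k$-node sets only | A sufficiently large constant $\theta$ suffices |

The first two rows show that a learned graph can beat the true graph by an unbounded factor. Somanchi and Neill suggest that the gain in their experiments comes from added edges, whereas ours comes from deleted edges. The last two rows show that even the best graph can lose an unbounded factor to a simple alternative.

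## 5 Related Work

Connected-subgraph scans were developed by Patil and Taillie (2004) and Speakman et al. (2015). Angluin et al. (2010) infer a graph from observed connected sets. Somanchi and Neill (2017) introduced the unlabeled problem studied here. Their consistency results assume much stronger signals and do not conflict with ours.

Detection boundaries for paths and other structured sets were studied by Arias-Castro et al. (2008, 2011), Addario-Berry et al. (2010), and Qian and Saligrama (2014). The size-restricted benchmark in §4.3 is standard in that literature. Arias-Castro and Grimmett (2013) analyze upper level set scans on lattices, and Sharpnack et al. (2013) build a detector from a random spanning tree.

It is known that scanning a rich family of connected sets can mislead. Chitra et al. (2021) study the resulting estimation bias, and Wang et al. (2022) recalibrate nonparametric scans to correct for multiple testing. These works take the graph or family of sets as given. To our knowledge, no earlier lower bound holds over all choices of the scanned graph, and the threshold given by (1) is new.

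Several of our tools are classical. Lemma 2a is a form of Gaussian anti-concentration (Chernozhukov et al., 2015). Lemma 3b follows the idea of the container method (Kleitman and Winston, 1982), and Step 4 uses the usual percolation count of connected sets. Lemma 4 combines the even case of the inequality of Blakley and Roy (1965) with a standard estimate for walks on trees, going back to Kesten (1959). Our clusters are in the spirit of the random decompositions of Linial and Saks (1993).

## 6 Conclusions and Future Work

For Gaussian counts, bounded degree and growing event size $k=N^{o(1)}$, we found the worst-case signal strength at which a learned graph can make the connected likelihood ratio scan succeed. The threshold is $\theta^2\sim2\log N/\ell(k)$. It can be reached from unlabeled data, and it cannot be lowered by labels or by more examples. Further gains require a change in the detector, such as a restriction on subgraph size.

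Our analysis does not cover Poisson counts, size-penalized scores, or events of polynomial size. Particular true graphs may also permit lower thresholds than the worst case. Finding an efficient learner that attains the sharp constant is a further open problem.

## Appendix: Proofs of Lemmas 1–5

**Proof of Lemma 1.** Put $n=|C|+|\partial C|$ and

$$Y=n^{-1/2}\Big(\sum_{v\in C}z_v+\sum_{v\in\partial C}\max\{z_v,0\}\Big).$$

Adding the positive boundary nodes to $C$ gives a connected set of size at most $n$. Hence $Y>t$ implies $T_H(z)>t$. We have $EY=|\partial C|/\sqrt{2\pi n}$ and $\operatorname{Var}Y\le1$. If $EY>2t$, Chebyshev's inequality gives $\Pr(T_H(z)\le t)<t^{-2}\le\alpha$, a contradiction. Thus $|\partial C|\le2\sqrt{2\pi}\,t\sqrt n\le6t\sqrt n$.

For the ball sizes $b_j=|B(v,j)|$, this says $b_{j+1}-b_j\le6t\sqrt{b_{j+1}}$. So $\sqrt{b_{j+1}}-\sqrt{b_j}\le6t$, and $\sqrt{|B(v,r)|}\le1+6tr\le7tr$. ∎

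**Proof of Lemma 2.** The maximizing set is almost surely unique. On the region where it equals $C$, translate $z$ by $a\mathbf 1_C/\sqrt{|C|}$, where $a\ge0$. This raises $Z_C$ by $a$ and every other score by at most $a$. So each region maps into itself, $T$ increases by $a$, and the Gaussian density is multiplied by $e^{-aT-a^2/2}$. With $I=(t-\delta,t]$, we obtain

$$\Pr(T\in I+a)\ge e^{-at-a^2/2}\Pr(T\in I).$$

For part a), sum over $a=j\delta$ with $0\le j\le1/(\delta t)$. There are at least $1/(\delta t)$ disjoint intervals, and each factor is at least $e^{-3/2}>1/5$. For part b), take $a=\delta$. ∎

**Proof of Lemma 3.** We may treat $S$ as fixed. If $|C|>R$, then $Z_C(x)-Z_C(z)\le\theta k/\sqrt R\le1/(tw^2)$. Such a witness forces $t-1/(tw^2)<T_H(z)\le t$, so part a) follows from Lemma 2a.

For part b), fix $v\in S$, and consider witnesses $C\ni v$ with $|C|\le R$. Put $b=t^2/(100L)$ and $\lambda=b/R$, so that $1/(100w^9)\le\lambda\le1$. Choose a connected $Q\ni v$ maximizing $|\partial Q|-\lambda|Q|$, and let $U=Q\cup\partial Q$. The set $U$ does not depend on $z$.

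Comparison with $\{v\}$ gives $\lambda|Q|\le|\partial Q|+1$. By Lemma 1,

$$\lambda|U|\le2|\partial Q|+1\le13t\sqrt{|U|},\qquad\text{so}\qquad\sqrt{|U|}\le1300\,tw^9.$$

For connected $C\ni v$ with $|C|\le R$, the set $Q\cup C$ is connected. Its boundary is the disjoint union of $\partial Q\setminus C$ and $\partial C\setminus U$. Maximality of $Q$ therefore implies

$$|\partial C\setminus U|\le|C\cap U|+b.$$

First suppose $|C\cap U|<b$, so that $|\partial C\setminus U|<2b$. The two sets $C\cap U$ and $\partial C\setminus U$ determine $C$: it is the component of $v$ after deleting $U\setminus C$ and $\partial C\setminus U$. There are thus at most $(N+1)^{3b}\le e^{t^2/25}$ such sets. A witness among them has $Z_C(z)>t-\theta\sqrt k\ge t/2$. This has probability at most $e^{t^2/25-t^2/8}\le e^{-t^2/12}$.

Now suppose $|C\cap U|\ge b$, and put $\xi=\theta k/b\le100w^3/t^2$. Then $Z_C(z+\xi\mathbf 1_U)\ge Z_C(x)$, so such a witness forces $T_H(z)\le t<T_H(z+\xi\mathbf 1_U)$. By monotonicity, the probability of this event is

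$$\Pr(T_H(z+\xi\mathbf 1_U)>t)-\Pr(T_H(z)>t).$$

This is at most the total variation distance between the two Gaussian laws, which is at most $\xi\sqrt{|U|}=O(w^{12}/t)$.

Summing over $v\in S$ gives $O(w^{13}/t)+we^{-t^2/12}=O(w^{-2})$. Together with part a), this proves part b). ∎

**Proof of Lemma 4.** Let $g$ be the girth of $G_T$, and put $\rho=\lfloor(g-1)/2\rfloor=\Theta(L)$. Distinct non-backtracking walks of at most $\rho$ steps from a node have distinct endpoints.

Let $X_1,\dots,X_k$ be a uniformly random non-backtracking walk in $G_T$. Each $X_i$ is uniform on $V$. The transition matrix $P_j$ from $X_i$ to $X_{i+j}$ is symmetric. Conditioning on all but the last $\rho$ steps when $j>\rho$ shows that

$$P_j(u,v)\le D^{-\min\{j,\rho\}}.$$

Repeated nodes must be at least $g$ steps apart, so the walk is a path with probability at least $1-k^2D^{-\rho}\ge1/2$. Conditioned on this, it has the law in (A3). Conditioning at most doubles probabilities, which gives $\Pr(v\in S)\le2k/N$ and lets us work with the unconditioned walk.

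Let $q_j=\Pr(\operatorname{dist}_H(X_i,X_{i+j})\le2r)$ and $\beta=(14tr)^2$. Lemma 1 gives

$$q_j\le\beta D^{-\min\{j,\rho\}}.\tag{4}$$

We claim also that, for $1\le j\le\rho/2$,

$$q_j\le(j+1)D^{-j/2}(14t\rho r)^{4j/\rho}.\tag{5}$$

On the infinite $d$-regular tree, let $\tilde P_j$ jump to a uniform node at distance $j$. Assign heights so that every node has one neighbor above it and $D$ below it, and let $f=D^{\text{height}/2}$. At most $D^{j-a}$ nodes are reached by $a$ steps up followed by $j-a$ steps down, and at each of them $f$ is multiplied by $D^{a-j/2}$. There are at least $D^j$ nodes at distance $j$, so

$$\tilde P_jf\le\sigma f,\qquad\text{where }\sigma=(j+1)D^{-j/2}.$$

Hence $\tilde P_j^m(u,v)\le\sigma^mf(u)/f(v)$ for every $m$. Exchanging $u$ and $v$ and using symmetry gives $\tilde P_j^m(u,v)\le\sigma^m$. The covering map from the tree to $G_T$ is injective on balls of radius $\rho$. Thus $P_j^m(u,v)\le\sigma^m$ whenever $mj\le\rho$.

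Take the even integer $m=2\lfloor\rho/(2j)\rfloor$, which satisfies $\rho/(2j)\le m\le\rho/j$. Define the symmetric matrix

$$A(u,v)=P_j(u,v)\,\mathbf 1\{\operatorname{dist}_H(u,v)\le2r\}.$$

Row $u$ of $A^m$ is supported on $B(u,2mr)$, and its entries are at most $\sigma^m$. Jensen's inequality for the spectral measure of $A$, followed by Lemma 1, gives

$$q_j^m=\Big(\frac{\mathbf 1^\top A\mathbf 1}{N}\Big)^m\le\frac{\mathbf 1^\top A^m\mathbf 1}{N}\le(14tmr)^2\sigma^m.$$

Taking $m$th roots proves (5). Its last factor is $e^{o(j)}$ uniformly in $j$, because $\log(14t\rho r)=o(\rho)$.

We now take a union bound over pairs of walk positions within $H$-distance $2r$, grouped by their gap $j$.

- By (4), gaps $j>\rho/2$ contribute at most $k^2\beta D^{-\rho/2}=o(1/M)$.
- By (4), the remaining gaps $j\ge j_1=(1+\varepsilon/2)\log_D(n\beta)$ contribute at most $2k\beta(n\beta)^{-1-\varepsilon/2}=o(1/M)$.
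- By (5), the remaining gaps $j\ge j_2=(2+\varepsilon)\log_Dn$ contribute at most $kn^{-1-\varepsilon/2+o(1)}=o(1/M)$.

Outside these events, any two walk positions in a common ball of radius $r$ differ by less than $\min\{j_1,j_2\}$. Each ball then contains at most $\min\{j_1,j_2\}+1$ affected nodes. Since this minimum tends to infinity, the lemma follows. ∎

**Proof of Lemma 5.** If the tree has a path with $m$ nodes, we are done. Otherwise root it at $v_0$. Among the descendants of $v_i$ exactly $s$ levels below it, let $v_{i+1}$ have the largest subtree. Stop at the first $v_q$ with no such descendant. The path $P$ from $v_0$ to $v_q$ has fewer than $m$ nodes, so $q\le m/s$.

Let $n_i$ be the size of the subtree of $v_i$, and let $y_i$ count its descendants between $1$ and $s$ levels below it. Then $n_i\le(1+y_i)n_{i+1}$ for $i<q$, and $n_q=1+y_q$. The sets counted by the $y_i$ are disjoint and lie within distance $s$ of $P$. If $\sum_iy_i<m$, the inequality $1+y\le se^{y/s}$ gives

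$$n_0\le\prod_{i=0}^q(1+y_i)\le s^{m/s+1}e^{m/s},$$

contrary to assumption. ∎
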